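# Sharp path-following complexity of the p-norm Fischer-Burmeister functions for p-monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Pan replaced the Euclidean norm in the Fischer-Burmeister function by a $p$-norm, observed that their descent method prefers small $p$, and asked what happens in other algorithms. We answer this question for path-following methods for the linear complementarity problem (LCP). Call a matrix $M$ $p$-monotone if $\|u-Mu\|_p\le\|u+Mu\|_p$ for all $u$; for $p=2$ this means positive semidefinite. For every fixed $p\in(1,\infty)$, a Newton method on the smoothed $p$-norm function $\phi_p$ brings the residual of a $p$-monotone LCP below $\varepsilon$ in $O(n^{1/p}\log(nR/\varepsilon))$ steps, given a bound $R$ on the norm of a solution. For $p>2$ this is below the $\sqrt n$ bound of interior-point methods. We then classify all symmetric convex smoothing functions by the worst-case number of line segments needed to follow their paths, inside a wide neighborhood, on $p$-monotone P-matrix problems. Those with the same tail as $\phi_p$ need $\Theta(n^{1/p}\log(1/\varepsilon))$ segments to reduce the smoothing parameter by a small factor $\varepsilon\ge e^{-n/\ln n}$. All others need $2^{\Omega(n)}$ segments. This includes $\phi_r$ for every $r\ne p$.

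**Keywords** LCP · NCP function · Smoothing Newton method · Iteration complexity

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x,y\in\mathbb R^n$ with

$$y=Mx+q,\qquad x\ge0,\qquad y\ge0,\qquad \langle x,y\rangle=0. \tag{1}$$

A standard approach replaces the conditions on each pair $(x_i,y_i)$ by one equation built from an NCP function, such as the Fischer-Burmeister function $\|(a,b)\|_2-(a+b)$ [10]. Tseng [19] noted that any $p$-norm with $1<p<\infty$ can be used here, and Chen and Pan [4] studied the resulting family. In their experiments a derivative-free descent method improved as $p$ decreased. They left open whether other algorithms behave in the same way. Behind this lies a more basic question: is there a mathematical reason to prefer one NCP function to another?

We study this question for smoothing methods [2, 3, 12]. The smoothed $p$-norm function (see, e.g., [5]) is

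$$\phi_p(\mu,a,b):=\|(a,b,\mu)\|_p-(a+b),\qquad \mu>0. \tag{2}$$

One follows the solutions of $y=Mx+q$ and $\phi_p(\mu,x_i,y_i)=0$, $i=1,\dots,n$, as $\mu\downarrow0$. For $p=2$ they form the central path of interior-point methods.

The complexity of following the central path is well studied. For monotone problems, $O(\sqrt n\log(1/\varepsilon))$ Newton steps suffice [14]. Polynomial bounds for methods based on smoothing appear in [21] and, with the factor $\sqrt n$ for symmetric cone programs, in [7]. For sufficient matrices the bounds also grow with the handicap [13], a dependence recently improved in [9, 15]. For symmetric M-matrices, Vladu [20] lowered $\sqrt n$ to $n^{1/3}$. Lower bounds are given in [1, 8, 18]. Barriers of higher order, which are related to the paths with $p>2$, have been used in optimal control [16]. We know of no earlier result that determines the complexity of the paths of (2) for $p\neq2$.

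We show that each $\phi_p$ is matched to its own notion of monotonicity.

**Definition 1.1** *A matrix $M$ is $p$-monotone if $\|u-Mu\|_p\le\|u+Mu\|_p$ for all $u\in\mathbb R^n$.*

The 2-monotone matrices are the positive semidefinite ones, not necessarily symmetric. Every matrix $I-B$ with $\|B\|_p\le1$ is $p$-monotone. For fixed $p\in(1,\infty)$ our results are as follows.

1. Suppose that $M$ is $p$-monotone and that (1) has a solution with $\|x^*+y^*\|_p\le R$, where $R$ is given. Then a smoothing Newton method based on $\phi_p$ reaches residual $\varepsilon$ in $O(n^{1/p}\log(nR/\varepsilon))$ steps (Theorem 4.1). Strict feasibility is not needed. The bound extends to matrices that are accretive in $\ell_p$ and scaled so that $\|M\|_p\le1$ (Corollary 4.1).

2. The exponent $1/p$ is exact for polygonal curves that stay in a wide neighborhood of the path of $\phi_p$ (Theorem 5.1(a)). This holds even for matrices that are $r$-monotone for all $r$. On that class the exponent strictly improves as $p$ increases, which reverses the trend seen in [4].

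3. Take any symmetric convex smoothing function whose tail is not comparable to that of $\phi_p$. On some $p$-monotone problems, every polygonal curve that follows its path in a wide neighborhood has exponentially many segments (Theorem 5.1(b)).

So, for path following in wide neighborhoods, $\phi_p$ is up to equivalence the only function in this class with polynomial worst-case complexity on $p$-monotone problems. For ordinary monotone problems this singles out the Fischer-Burmeister function. It excludes every $\phi_r$ with $r\ne2$, as well as the neural network function of [3].

A diagonal rescaling may turn a $p$-monotone matrix into a monotone one (compare [11]), so we do not claim that polynomial solvability is itself new. That route, however, ends with the factor $\sqrt n$, which is larger than ours for every $p>2$.

Throughout, $p\in(1,\infty)$, and $\|\cdot\|_p$ denotes both the vector norm and the induced matrix norm. Minima and absolute values of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. We write $f\asymp g$ if $f/g$ stays between two positive constants. The letter $C$ denotes a constant, possibly different at each occurrence, that depends only on $\min\{p,2\}$. Thus $C$ is absolute for $p\ge2$. Newton steps are counted in exact arithmetic.

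## 2 Preliminaries

This section fixes a change of variables, the class of smoothing functions and the measure of complexity. To a pair $(x,y)$ we always associate

$$z:=x-y,\qquad w:=x+y.$$

Then $w-|z|=2\min\{x,y\}$, so the last three conditions of (1) say that $w=|z|$. We recall from [6] that $M$ is a P-matrix if and only if every $u\ne0$ has an index $i$ with $u_i(Mu)_i>0$, and that (1) then has a unique solution.

The next lemma describes the classical Cayley transformation.

**Lemma 2.1**

(a) *Let $M$ be $p$-monotone or a P-matrix. Then $I+M$ is nonsingular. With $A:=(I-M)(I+M)^{-1}$ and $c:=-2(I+M)^{-1}q$, the equation $y=Mx+q$ is equivalent to*

$$z=Aw+c. \tag{3}$$

*Moreover, $M$ is $p$-monotone if and only if $\|A\|_p\le1$.*

(b) *Every system (3) in which $A$ is lower triangular with diagonal entries in $[0,1)$ arises in this way from a P-matrix.*

(c) *If $\|B\|_p\le1$, then $I-B$ is $p$-monotone.*

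*Proof* (a) If $Mu=-u$, either hypothesis gives $u=0$. The equation $y=Mx+q$ can be written as $(I+M)z=(I-M)w-2q$, which is (3). The last claim follows from $A(u+Mu)=u-Mu$.

(b) Take $M=(I-A)(I+A)^{-1}$ and $q=-(I+A)^{-1}c$. This $M$ is triangular with positive diagonal.

(c) We have $\|Bu\|_p\le\|u\|_p\le\|2u-Bu\|_p$. □

We also use a standard consequence of Jensen's inequality: if all row and column sums of $|B|$ are at most $1$, then $\|B\|_r\le1$ for every $r\geq1$.

**Definition 2.1** *A profile is a nonincreasing function $g:[0,\infty)\to[0,\infty)$ such that $g(0)>0$ and $t\mapsto|t|+g(|t|)$ is convex on $\mathbb R$. We put $g_\mu(t):=\mu g(|t|/\mu)$. A symmetric convex smoothing function is a function $\phi(\mu,a,b)$ whose zeros, for some profile $g$ and all $\mu>0$, are given by*

$$2\min\{a,b\}=g_\mu(a-b).$$

*The profile has a $p$-tail if $g(t)\asymp t^{1-p}$ on $[1,\infty)$.*

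The definition covers all Chen-Mangasarian functions [3] with a symmetric density. The Chen-Harker-Kanzow-Smale function has $g(t)=\sqrt{t^2+4}-t$, which has a 2-tail. The neural network function has $g(t)=2\ln(1+e^{-t})$. Since $g$ is nonincreasing,

$$0\le g_\mu\le\mu g(0),\qquad g_{K\mu}\ge Kg_\mu\quad(K\ge1). \tag{4}$$

**Lemma 2.2** *Let $M$ be a P-matrix and $g$ a profile. For each $\mu>0$ there is exactly one pair with $y=Mx+q$ and $w_i-|z_i|=g_\mu(z_i)$ for all $i$.*

*Proof* The function $\omega(t)=|t|+g_\mu(t)$ is convex and differs from $|t|$ by a bounded amount, so it is 1-Lipschitz. Apply it componentwise and put $H(z)=z-A\omega(z)$. Then $H(z)-H(z')=(I-AD)(z-z')$ for a diagonal matrix $D$ with $|D_{ii}|\le1$.

Every such $I-AD$ is nonsingular. Indeed, if $v=ADv$, then $u=(I+M)^{-1}Dv$ satisfies $u+Mu=Dv$ and $u-Mu=v$. Hence $4u_i(Mu)_i=(D_{ii}^2-1)v_i^2\le0$ for all $i$, and so $u=v=0$.

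By compactness the inverses $(I-AD)^{-1}$ are uniformly bounded. Thus $H$ is injective and has closed range. The range is open by invariance of domain, so $H(z)=c$ has exactly one solution. □

These pairs form the *path* of $g$. As in [1], we measure its complexity by counting line segments.

**Definition 2.2** *For $\beta\ge1$, let $\mathcal N(\beta,\mu)$ be the set of pairs with $y=Mx+q$ and*

$$g_\mu(z_i)\le w_i-|z_i|\le g_{\beta\mu}(z_i),\qquad i=1,\dots,n. \tag{5}$$

*A polygonal curve is $(\beta,\varepsilon)$-admissible if it lies in $\bigcup_{\mu>0}\mathcal N(\beta,\mu)$, has one endpoint in some $\mathcal N(\beta,\mu)$ with $\mu\ge1$, and has the other in some $\mathcal N(\beta,\mu)$ with $\mu\le\varepsilon$.*

*The number $\nu_p(g;n,\beta,\varepsilon)$ is the supremum, over all $p$-monotone P-matrices of order at most $n$ and all $q$, of the least number of segments of such a curve.*

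For $\phi_2$, condition (5) says that $x,y>0$ and $\mu^2\le2x_iy_i\le\beta^2\mu^2$. This is the two-sided wide neighborhood of the central path. A lower bound on $\nu_p$ applies to every method whose steps stay in the neighborhood, whatever its directions and step lengths.

## 3 The smoothed p-norm functions and their properties

All results of this section concern a single pair $(a,b)$. We write

$$h(a,b):=|a+b|^p-|a|^p-|b|^p .$$

For $a,b>0$, the equation $\phi_p(\mu,a,b)=0$ is equivalent to $h(a,b)=\mu^p$.

**Proposition 3.1** *The function $\phi_p$ is a symmetric convex smoothing function. Its profile satisfies $g^{(p)}(t)\asymp(1+t)^{1-p}$ on $[0,\infty)$.*

*Proof* By homogeneity we may take $\mu=1$. As a function of $z=a-b$ and $w=a+b$, the function $\phi_p$ is convex, even in $z$ and strictly decreasing in $w$. It is positive at $w=|z|$ and negative for large $w$. Its zero set is therefore the graph of an even convex function $w=|z|+g^{(p)}(|z|)$ with $g^{(p)}>0$.

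Consider a zero with $a=b+t$ and $t\ge0$, so that $g^{(p)}(t)=2b$ and $h(a,b)=1$. The function $h(1,s)/s$ is continuous and positive on $(0,1]$ and tends to $p$ as $s\downarrow0$. Hence $a^{p-1}b\asymp1$. Since $b\le a$, it follows that $b$ is bounded above and $a$ is bounded away from zero. Thus $a\asymp1+t$ and $b\asymp(1+t)^{1-p}$. Finally, $g^{(p)}$ is convex and bounded on $[0,\infty)$, so it is nonincreasing. □

To analyze Newton's method we introduce

$$N:=\|(a,b,\mu)\|_p,\qquad \xi:=(\mu/N)^p,\qquad \rho(\mu,a,b):=\frac{\phi_p(\mu,a,b)}{N\xi},$$

and the positive numbers

$$\alpha_1:=-\nabla_a\phi_p=1-\operatorname{sgn}(a)|a/N|^{p-1},\qquad \alpha_2:=-\nabla_b\phi_p=1-\operatorname{sgn}(b)|b/N|^{p-1}.$$

We also put $\gamma:=(p-1)/p$. Note that $1/\gamma\le C$.

**Lemma 3.1** *Suppose that $|\rho(\mu,a,b)|\le1/(2p)$ and $a\ge b$. Then*

(a) *$a,b>0$ and $\mu^p/2\le h(a,b)\le2\mu^p$.*

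(b) *$a\ge N/4$, $\ b\ge N\xi/(4p)$ and $b^p\le\mu^p/(2^{p-1}-1)$.*

(c) *$\gamma\xi\le\alpha_1\le C\xi$, $\ \alpha_1\le\alpha_2$ and $\gamma/2\le\alpha_2\le1$.*

(d) *$(a+b)^p-(a-b)^p\le C\mu^p$.*

*Proof* (a) We have $a+b=N(1-\rho\xi)\ge N/2$ and

$$1-\xi/2\le(1-\rho\xi)^p\le e^{\xi/2}\le1+\xi. \tag{6}$$

Since $h=(a+b)^p-N^p+\mu^p$ and $\xi N^p=\mu^p$, the bounds on $h$ follow. The inequality $h>0$ forces $ab>0$, and hence $a,b>0$.

(b) First, $a\ge(a+b)/2\ge N/4$. Next, (6) gives $(a+b)^{p-1}\le2N^{p-1}$, so

$$\mu^p/2\le h\le(a+b)^p-a^p\le2pN^{p-1}b .$$

This is the second inequality. Since $h$ increases with $a$, we have $(2^p-2)b^p=h(b,b)\le2\mu^p$, which is the third.

(c) For $s\in[0,1]$ we have $\gamma(1-s)\le1-s^\gamma\le1-s$. Apply this to $s=(a/N)^p$, for which $1-s=\xi+(b/N)^p\in[\xi,C\xi]$ by (b). Then apply it to $s=(b/N)^p\le1/2$. The inequality $\alpha_1\le\alpha_2$ follows from $a\ge b$.

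(d) By convexity, $(a+b)^p-(a-b)^p\le2\big((a+b)^p-a^p\big)=2(h+b^p)$. Now use (a) and (b). □

Part (a) of the next proposition explains the role of $p$. The Newton equation damps each coordinate by a fraction of order $\xi$. A change of size $Nv$ therefore loses about $\xi(Nv)^p=\mu^pv^p$ in the $p$-th power. The scale $N$ cancels because the exponent of $\phi_p$ equals the exponent of the norm.

**Proposition 3.2** *Suppose that $\rho=\rho(\mu,a,b)$ satisfies $|\rho|\le1/(2p)$, and that*

$$\alpha_1\Delta a+\alpha_2\Delta b=\phi_p(\mu,a,b). \tag{7}$$

*Put $v:=|\Delta a-\Delta b|/N$ and $u:=v+|\rho|$. Then*

(a) *$|\Delta a-\Delta b|^p-|\Delta a+\Delta b|^p\ge\gamma\mu^p\big(v^p-(C|\rho|)^p\big)$.*

(b) *If $u\le1/(Cp)$ with $C$ large enough, then for all $t\in[0,1]$,*

$$|\rho(\mu,a+t\Delta a,b+t\Delta b)|\le2(1-t)|\rho|+Cpu^2 .$$

(c) *If $|\ln(\mu'/\mu)|\le\theta\le1/(4p)$, then $|\rho(\mu',a,b)|\le|\rho|+2\theta$.*

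*Proof* By symmetry we assume $a\ge b$.

(a) Equation (7) can be written as

$$(\alpha_1+\alpha_2)(\Delta a+\Delta b)=(\alpha_2-\alpha_1)(\Delta a-\Delta b)+2N\xi\rho .$$

By Lemma 3.1(c), we have $0\le(\alpha_2-\alpha_1)/(\alpha_1+\alpha_2)\le1-\alpha_1\le1-\gamma\xi$ and $\alpha_1+\alpha_2\ge\gamma/2$. Hence

$$|\Delta a+\Delta b|\le(1-\gamma\xi)\,Nv+\gamma\xi\cdot CN|\rho| .$$

By convexity, $|\Delta a+\Delta b|^p\le(1-\gamma\xi)(Nv)^p+\gamma\xi(CN|\rho|)^p$. The claim follows from $\xi N^p=\mu^p$.

(b) Equation (7) also gives $(\alpha_1+\alpha_2)\Delta b=N\xi\rho-\alpha_1(\Delta a-\Delta b)$. By Lemma 3.1(b, c),

$$|\Delta b|\le CN\xi u\le Cp\,bu,\qquad |\Delta a|\le|\Delta b|+Nv\le CNu\le Cau .$$

Let $a_t=a+t\Delta a$, $b_t=b+t\Delta b$ and $N_t=\|(a_t,b_t,\mu)\|_p$. Then $|N_t-N|\le CNu$. If $pu$ is small enough, we obtain for all $t\in[0,1]$

$$a_t\ge a/2,\qquad b/2\le b_t\le3b/2,\qquad 1/2\le(N_t/N)^{p-1}\le2 .$$

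Differentiating $N_t^p=a_t^p+b_t^p+\mu^p$ twice shows that $N_t''=(p-1)N_tV$. Here $V$ is the variance of the three numbers $\Delta a/a_t$, $\Delta b/b_t$, $0$ under the weights $(a_t/N_t)^p$, $(b_t/N_t)^p$, $(\mu/N_t)^p$. The variance is at most the mean square deviation from $\Delta a/a_t$. With Lemma 3.1(b) this gives

$$
\begin{aligned}
0\le N_t''&\le(p-1)N_t^{1-p}\left[b_t^p\Big(\frac{\Delta b}{b_t}-\frac{\Delta a}{a_t}\Big)^2+\mu^p\Big(\frac{\Delta a}{a_t}\Big)^2\right]\\
&\le Cp\,N\xi u^2\left[\frac{p^2(3/2)^p}{2^{p-1}-1}+1\right].
\end{aligned}
$$

The last bracket is bounded for $p\ge2$, so it is at most $C$. By (7) and Taylor's formula,

$$|\phi_p(\mu,a_t,b_t)|\le N\xi\big((1-t)|\rho|+Cpu^2\big).$$

Multiplying by $N_t^{p-1}/\mu^p\le2/(N\xi)$ proves (b).

(c) Since $\rho=\phi_pN^{p-1}\mu^{-p}$ and $\mu\,\partial N/\partial\mu=N\xi$, we have

$$\mu\,\frac{\partial\rho}{\partial\mu}=1+\big((p-1)\xi-p\big)\rho .$$

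The right side is at most $2$ in absolute value as long as $|\rho|\le1/p$. This condition persists between $\mu$ and $\mu'$ because $1/(2p)+2\theta\le1/p$. □

## 4 A smoothing Newton method

In this section $M$ is $p$-monotone, and $A,c$ are as in Lemma 2.1. The method follows the short-step pattern of [14]. To start it we use the usual regularization of a nonexpansive map, in the form of the affine spaces

$$\mathcal L_\lambda:=\{(x,y)\mid z=(1-\lambda)(Aw+c)\},\qquad 0\le\lambda\le1 .$$

Thus $\mathcal L_0$ is given by $y=Mx+q$, and $\mathcal L_1$ by $x=y$. There is no need to form $A$, since the equation of $\mathcal L_\lambda$ is

$$[\lambda I+(2-\lambda)M]x-[(2-\lambda)I+\lambda M]y+2(1-\lambda)q=0 .$$

The *Newton step for $(\lambda,\mu)$* at $(x,y)$ is the pair $(\Delta x,\Delta y)$ that satisfies (7) in every coordinate and has $(x+\Delta x,y+\Delta y)\in\mathcal L_\lambda$. After elimination of $\Delta y$, this is one linear system of order $n$.

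The system is nonsingular. A solution of the homogeneous system has $\|\Delta z\|_p\le\|\Delta w\|_p$. Since $\alpha_1,\alpha_2>0$, it also has $|\Delta w_i|\le k_i|\Delta z_i|$ with $k_i<1$. So it vanishes.

We write $\rho(\mu,x,y)$ for the vector with entries $\rho(\mu,x_i,y_i)$.

**Lemma 4.1** *There is $\tau=1/(Cp)\le1/(6p)$ with the following property. Suppose that $\|\rho(\mu,x,y)\|_p\le\tau$, that $(\Delta x,\Delta y)$ satisfies (7) in every coordinate, and that*

$$\|\Delta z\|_p^p\le\|\Delta w\|_p^p+(\tau\mu)^p. \tag{8}$$

*Then $\|\rho(\mu,x+t\Delta x,y+t\Delta y)\|_p$ is at most $3\tau$ for all $t\in[0,1]$, and at most $\tau/2$ for $t=1$.*

*Proof* Let $\tau\le1/(6p)$, and let $v,u\in\mathbb R^n$ collect the quantities of Proposition 3.2. Summing part (a) of that proposition over the coordinates and using (8) gives

$$\gamma\big(\|v\|_p^p-(C\tau)^p\big)\le\tau^p .$$

Hence $\|u\|_\infty\le\|u\|_p\le C\tau$. If $p\tau$ is small enough, part (b) applies in every coordinate. The norm in question is then at most

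$$2(1-t)\tau+Cp\|u\|_\infty\|u\|_p\le2(1-t)\tau+Cp\tau^2 .$$

None of these constants depends on $\tau$, so we can choose $\tau$ with $Cp\tau\le1/2$. □

We fix this $\tau$ from now on.

**Proposition 4.1** *There is $\theta=1/(Cp\,n^{1/p})$ with the following property. Let $(x,y)\in\mathcal L_\lambda$ satisfy $\|\rho(\mu,x,y)\|_p\le\tau/2$. Take the Newton step for $(\lambda',\mu')$, where either*

(a) *$\lambda'=\lambda$ and $\mu'=\mu/(1+\theta)$, or*

(b) *$\mu'=\mu$, $\ 0<\lambda/(1+\theta)\le\lambda'\le\lambda$ and $2\|c\|_p\le\lambda\mu$.*

*Then $\|\rho(\mu',\cdot,\cdot)\|_p$ is at most $3\tau$ along the step and at most $\tau/2$ at its end.*

*Proof* (a) Let $\theta\le\tau/(4n^{1/p})$. Proposition 3.2(c) gives $\|\rho(\mu',x,y)\|_p\le\tau/2+2\theta n^{1/p}\le\tau$. Since $\Delta z=(1-\lambda)A\Delta w$, inequality (8) holds, and Lemma 4.1 applies.

(b) Put $\hat z:=Aw+c$, so that $z=(1-\lambda)\hat z$. Then

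$$\Delta z=(1-\lambda')A\Delta w+(\lambda-\lambda')\hat z,\qquad 0\le\lambda-\lambda'\le\theta\lambda' .$$

By convexity,

$$\|\Delta z\|_p^p\le\big((1-\lambda')\|\Delta w\|_p+\lambda'\theta\|\hat z\|_p\big)^p\le\|\Delta w\|_p^p+\theta^p\lambda\|\hat z\|_p^p .$$

It therefore suffices to prove

$$\lambda^{1/p}\|\hat z\|_p\le Cn^{1/p}\mu, \tag{9}$$

because (8) then holds for $\theta\le\tau/(Cn^{1/p})$.

If $\lambda\|\hat z\|_p\le2\|c\|_p$, then $\|\hat z\|_p\le\mu$ and (9) is clear. Otherwise $\|w\|_p\ge\|\hat z\|_p-\|c\|_p\ge(1-\lambda/2)\|\hat z\|_p$. Lemma 3.1(d) then gives

$$Cn\mu^p\ge\|w\|_p^p-\|z\|_p^p\ge\big((1-\lambda/2)^p-(1-\lambda)^p\big)\|\hat z\|_p^p .$$

The coefficient on the right is at least $(1-\lambda/2)^{p-1}\lambda/2\ge2^{-p}\lambda$. Taking $p$-th roots proves (9). □

The algorithm first decreases $\lambda$ and then decreases $\mu$.

**Algorithm 4.1**

(Step 0) Let $0<\varepsilon\le R$, and take $\theta$ from Proposition 4.1. Set $\bar\lambda:=\varepsilon/(3R)$, $\lambda:=1$, $\mu:=4R/\bar\lambda$ and $x:=y:=(2^p-2)^{-1/p}\mu\mathbf 1$.

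(Step 1) If $\lambda=\bar\lambda$ and $\|\min\{x,y\}\|_p\le\varepsilon/6$, stop and return $\hat x:=\frac12\big(w+z/(1-\bar\lambda)\big)$.

(Step 2) If $\lambda>\bar\lambda$, replace $\lambda$ by $\max\{\bar\lambda,\lambda/(1+\theta)\}$. Otherwise replace $\mu$ by $\mu/(1+\theta)$.

(Step 3) Add the Newton step for $(\lambda,\mu)$ to $(x,y)$ and return to Step 1.

**Theorem 4.1** *Let $M$ be $p$-monotone, and suppose that (1) has a solution with $\|x^*+y^*\|_p\le R$. Then Algorithm 4.1 stops after at most*

$$Cp\,n^{1/p}\ln\big(2n^{1/p}R/\varepsilon\big) \tag{10}$$

*Newton steps. Its output satisfies $\|\min\{\hat x,M\hat x+q\}\|_p\le\varepsilon$ and $\|\hat x\|_p\le3R$.*

*Proof* The solution satisfies $w^*=|z^*|$ and $c=z^*-Aw^*$, so $\|c\|_p\le2R$. The starting point lies in $\mathcal L_1$ and has $\rho=0$. While $\lambda$ is being decreased, we have $\lambda\mu\ge4R\ge2\|c\|_p$. By Proposition 4.1 and induction, $(x,y)\in\mathcal L_\lambda$ and $\|\rho(\mu,x,y)\|_p\le\tau/2$ at every visit to Step 1.

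Lemma 3.1(b) now gives $\|\min\{x,y\}\|_p\le Cn^{1/p}\mu$. The algorithm therefore stops at the latest when $\lambda=\bar\lambda$ and $\mu\le\varepsilon/(Cn^{1/p})$. The initial values are $\lambda=1$ and $\mu=12R^2/\varepsilon$, and $\ln(1+\theta)\ge\theta/2$. This proves (10).

At termination, $\|w-|z|\|_p\le\varepsilon/3=\bar\lambda R$ and $z-z^*=(1-\bar\lambda)A(w-w^*)-\bar\lambda z^*$. Hence

$$\|w-w^*\|_p\le\|z-z^*\|_p+\bar\lambda R\le(1-\bar\lambda)\|w-w^*\|_p+2\bar\lambda R,$$

so $\|w-w^*\|_p\le2R$. Thus $w$ and $\hat z=Aw+c=z^*+A(w-w^*)$ both have norm at most $3R$.

We have $\hat x=(w+\hat z)/2$, which gives $\|\hat x\|_p\le3R$. By (3), $M\hat x+q=(w-\hat z)/2$. Therefore

$$2\|\min\{\hat x,M\hat x+q\}\|_p=\|w-|\hat z|\|_p\le\varepsilon/3+\bar\lambda\|\hat z\|_p\le4\varepsilon/3 . \qquad\square$$

The customary $\ell_p$ analogue of monotonicity is accretivity. Put $J(u)_i:=\operatorname{sgn}(u_i)|u_i|^{p-1}$. A matrix $M$ is *accretive in $\ell_p$* if $\langle J(u),Mu\rangle\ge0$ for all $u$.

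**Corollary 4.1** *Let $M$ be accretive in $\ell_p$, with $\|M\|_p\le1$. Suppose that (1) has a solution with $\|x^*+y^*\|_p\le R$, and let $0<\varepsilon\le R$. Then a point with $\|\min\{\hat x,M\hat x+q\}\|_p\le\varepsilon$ can be found in a number of Newton steps bounded by (10).*

*Proof* Put $t=\varepsilon/(18R)$ and $\sigma=t/(1+t^2)$. Accretivity and convexity of the norm give $\|v+tMv\|_p\ge\|v\|_p$ for all $v$. Hence

$$\|(I-tM)u\|_p\le\|(I-t^2M^2)u\|_p\le(1+t^2)\|u\|_p .$$

By Lemma 2.1(c), the matrix $\sigma(M+tI)=I-(I-tM)/(1+t^2)$ is $p$-monotone.

Since $\langle J(u),(M+tI)u\rangle>0$ for $u\ne0$, the matrix $M+tI$ is a P-matrix. Let $(x^t,y^t)$ solve the LCP with data $(M+tI,q)$, and put $u=x^t-x^*$. Complementarity gives $u_i(y^t-y^*)_i\le0$ for all $i$, so

$$0\ge\langle J(u),Mu+tu+tx^*\rangle\ge t\|u\|_p^{p-1}\big(\|u\|_p-\|x^*\|_p\big).$$

Thus $\|u\|_p\le R$. It follows that $\|x^t\|_p\le2R$, $\|y^t\|_p\le3R$ and $\|x^t+\sigma y^t\|_p\le3R$.

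Apply Theorem 4.1 to the data $(\sigma(M+tI),\sigma q)$, with bound $3R$ and tolerance $\sigma\varepsilon/2$. Since $|\min\{a,\sigma b\}|\ge\sigma|\min\{a,b\}|$, the output satisfies $\|\min\{\hat x,(M+tI)\hat x+q\}\|_p\le\varepsilon/2$. Also $t\|\hat x\|_p\le9tR=\varepsilon/2$, and the claim follows. □

*Remark 4.1* Suppose that $M$ is diagonally dominant by rows and by columns, with diagonal entries in $[0,1]$. By Lemma 2.1(c), it is $p$-monotone for every $p$. Any $p>3$ then gives an exponent below the value $1/3$ in [20]. Since $C$ is absolute for $p\ge2$, one may also take $p=\max\{2,\ln n\}$, which makes the factor $p\,n^{1/p}$ logarithmic in $n$.

## 5 Lower bounds and the classification of smoothing functions

We now show that neither the exponent $1/p$ nor the choice of $\phi_p$ can be improved, in the sense of Definition 2.2.

**Theorem 5.1** *Let $g$ be a profile, $\beta\ge1$ and $0<\varepsilon\le1/(4\beta)$.*

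(a) *Suppose that $g$ has a $p$-tail. Then there is $\beta_0$, which can be taken to be $4$ for $g=g^{(p)}$, such that for each fixed $\beta\ge\beta_0$,*

$$\nu_p(g;n,\beta,\varepsilon)\asymp n^{1/p}\ln(1/\varepsilon)$$

*for all large $n$ and $\varepsilon\ge e^{-n/\ln n}$. The constants depend only on $g$, $p$ and $\beta$. The upper bound holds without these two restrictions on $n$ and $\varepsilon$. The lower bound is attained by matrices that are $r$-monotone for every $r\in(1,\infty)$.*

(b) *Suppose that $g$ does not have a $p$-tail. Then for all $n\ge3$,*

$$\nu_p(g;n,\beta,\varepsilon)\ge2^{\lfloor(n-1)/2\rfloor}.$$

*Suppose in addition that, for some $k>0$, either $t^{p-1}g(t)\ge t^k$ for all large $t$, or $t^{p-1}g(t)\le t^{-k}$ for all large $t$. Then the bound is attained by rational data whose encoding length is polynomial in $n+\log\beta$.*

By Proposition 3.1, the last statement applies to $\phi_r$ for every $r\ne p$. It also applies to the neural network function for every $p$.

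The hard instances have two parts. The first produces a signal that is proportional to $\mu$ but much larger than the errors caused by smoothing. The second folds this signal repeatedly. Repeated folding is the mechanism of the Klee-Minty cube and of Telgarsky's sawtooth networks [17]. Using many identical coordinates to bend a path is in the spirit of [8].

For the lower bounds we may assume that

$$1/2<g(0)\le1 .$$

Indeed, replacing $g$ by $g_s$, with $s$ a power of two, has the same effect as rescaling $q$ by a power of two. We specify each instance by its equations (3), in lower triangular form, so that Lemma 2.1(b) applies.

**Lemma 5.1** *Let $T\ge1$ and $0<\delta\le1$. Let the scalars $z,w,u$ satisfy $z=(1-\delta)w+\delta u$ and $g_\mu(z)\le w-|z|\le g_{\beta\mu}(z)$. Put $\chi(u):=\max\{u,-\delta u/(2-\delta)\}$.*

(a) *If $g(T)\le2\delta T$, then $0\le w-\chi(u)\le2\beta\mu T$.*

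(b) *If $g(T)\ge\delta T$ and $u=0$, then $w\ge\mu T$.*

*Proof* (a) The number $\eta:=w-|z|\ge0$ is the smaller of $\delta(w-u)$ and $(2-\delta)w+\delta u$. Hence

$$w=\max\{u+\eta/\delta,\ (\eta-\delta u)/(2-\delta)\},$$

and so $0\le w-\chi(u)\le\eta/\delta$. If $|z|\ge\beta\mu T$, then $\eta\le\beta\mu g(T)\le2\delta\beta\mu T$, which gives the claim. Otherwise $w\le\beta\mu(T+1)\le2\beta\mu T$, and the claim follows from $\chi\ge0$.

(b) Here $0\le z\le w$ and $\eta=\delta w$. If $w<\mu T$, then $\delta w\ge\mu g(T)\ge\delta\mu T$, a contradiction. □

Given $S>0$ and an integer $d\ge1$, define the *thresholds of scale $S$*, denoted $t_1,\dots,t_d$, by

$$\eta_S:=2^{-d-1}S,\qquad l_0:=S,\qquad t_j:=S+l_{j-1}/2,\qquad l_j:=t_j+\eta_S .$$

By induction, $2S-l_j=2^{-j}(S+2\eta_S)-2\eta_S>0$ for $j\le d$. In particular $0<t_j<2S$.

**Lemma 5.2** *Let $s_0,\dots,s_d$ be affine functions that satisfy, on a polygonal arc,*

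$$0\le s_j-t_j-|s_{j-1}-t_j|\le\eta_S,\qquad j=1,\dots,d. \tag{11}$$

*Suppose that $s_0\le S$ at one end of the arc and $s_0\ge2S$ at the other. Then the arc has at least $2^d-1$ interior vertices.*

*Proof* We claim that there are $2^j+1$ points, in order along the arc, at which $s_j$ is alternately at least $2S$ and at most $l_j$. For $j=0$ these are the endpoints.

Suppose the claim holds for $j-1$. The number $t_j$ is the midpoint of $l_{j-1}$ and $2S$, so (11) gives $s_j\ge2S$ at all the old points. Between two consecutive old points there is a point with $s_{j-1}=t_j$, and there $s_j\le l_j$. This proves the claim.

Since $l_d<2S$, the function $s_d$ changes direction at least $2^d-1$ times. It can do so only at vertices. □

**Lemma 5.3** *Consider a triangular system (3) and a linear function $s_0$ of its variables $w_i$. Suppose that, for every $\mu>0$, its equations and (5) imply*

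$$U\mu\le s_0\le2\beta U\mu. \tag{12}$$

*Let $d,L\ge1$ be integers with $U\ge2^{d+2}\beta$ and $8^{L-1}\le1/(4\beta\varepsilon)$. Then there are constants $t_j$ such that, after appending $Ld$ new coordinates with the equations*

$$z_j=s_{j-1}-t_j,\qquad s_j:=t_j+w_j,\qquad j=1,\dots,Ld, \tag{13}$$

*every $(\beta,\varepsilon)$-admissible curve has at least $L(2^d-1)+1$ segments.*

*Proof* Divide the new coordinates into $L$ consecutive groups of length $d$. In group $k$ use the thresholds of scale $S_k:=8^{k-L}U/2$, and let $f_k:=s_{(k-1)d}$ be the input of that group. On $\mathcal N(\beta,\mu)$, (4) and (5) give

$$0\le s_j-t_j-|s_{j-1}-t_j|\le\beta\mu. \tag{14}$$

In particular $s_j\ge s_{j-1}\ge U\mu$ for all $j$.

Parametrize an admissible curve so that time $0$ is the endpoint with $\mu\le\varepsilon$. At the other endpoint, $f_k\ge U\ge2S_k$ for all $k$. We construct times $0=\vartheta_0<\vartheta_1<\dots<\vartheta_L$ such that $f_k\le S_k$ on $[0,\vartheta_{k-1}]$. For $k=1$ this holds because $2\beta U\varepsilon\le S_1$.

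Given $\vartheta_{k-1}$, let $\vartheta_k$ be the first time at which $f_k=2S_k$. On $[0,\vartheta_k]$ we have $U\mu\le f_k\le2S_k$, and hence $\beta\mu\le\eta_{S_k}$. By (14) and Lemma 5.2, the curve has at least $2^d-1$ vertices strictly between the times $\vartheta_{k-1}$ and $\vartheta_k$.

On $[0,\vartheta_k]$, (14) also gives $s_j\le\max\{s_{j-1},4S_k\}+\eta_{S_k}$ for every $j$ in group $k$. If $k<L$, it follows that $f_{k+1}\le5S_k<S_{k+1}$ there, so the construction continues. Adding the vertices in the $L$ intervals proves the lemma. □

*Proof of Theorem 5.1* (I) *The upper bound in (a).* Here we do not normalize $g$. By Proposition 3.1 there is $K\ge1$ with $g/K\le g^{(p)}\le Kg$. Start at the point of the path of $\phi_p$ with $\mu=2K$, which exists by Lemma 2.2. Apply Proposition 4.1(a) with $\lambda=0$ until $\mu\le2K\varepsilon$. This takes at most $Cp\,n^{1/p}\ln(1/\varepsilon)$ steps.

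Along a step taken for the parameter $\mu$, all entries of $\rho$ are at most $3\tau\le1/(2p)$ in absolute value. By Lemma 3.1(a), each pair $(x_i,y_i)$ is then a zero of $\phi_p(\mu_i,\cdot,\cdot)$ for some $\mu_i\in[\mu/2,2\mu]$. By (4),

$$g_{\mu/(2K)}\le g_{\mu_i}/K\le g^{(p)}_{\mu_i}\le Kg_{\mu_i}\le g_{2K\mu}.$$

So the step lies in $\mathcal N(4K^2,\mu/(2K))$. In the same way, the starting point lies in $\mathcal N(4K^2,1)$. The curve is therefore admissible for every $\beta\ge\beta_0:=4K^2$.

(II) *The lower bound in (a).* Let $m=\lfloor n/2\rfloor$ and $\delta=1/m$. For large $n$ there is $T\ge1$ with $g(T)=\delta T$. Since $T^p=mT^{p-1}g(T)$, we have $T\asymp n^{1/p}$.

Take $m$ coordinates with the equations $z_i=(1-\delta)w_i$, and let $s_0$ be the average of their variables $w_i$. By Lemma 5.1, (12) holds with $U=T$. Apply Lemma 5.3 with

$$d=\lfloor\log_2(T/\beta)\rfloor-2,\qquad L=\min\Big\{1+\Big\lfloor\log_8\frac1{4\beta\varepsilon}\Big\rfloor,\ \lfloor m/d\rfloor\Big\}.$$

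The order of the system is $m+Ld\le n$. For large $n$ we have $2^d-1\asymp n^{1/p}$ and $L\asymp\min\{\ln(1/\varepsilon),n/\ln n\}$. This gives the lower bound.

The matrix $A$ is nonnegative, and all its row and column sums are at most $1$. Hence $M$ is $r$-monotone for every $r$.

For part (b), let $d=\lfloor(n-1)/2\rfloor$. Since $g$ is monotone and has no $p$-tail, the numbers $T^{p-1}g(T)$ with $T=1,2,4,\dots$ are either unbounded or have infimum $0$. We treat the two cases in turn.

(III) *The unbounded case.* Choose powers of two $T\ge1$, $\delta$ and $\kappa$ with

$$T^{p-1}g(T)\ge2(2^{d+3}\beta)^p,\qquad \delta T\le g(T)\le2\delta T,\qquad \kappa^p\le\delta\le(2\kappa)^p .$$

Then $\delta\le1$. Take one coordinate with $z_0=(1-\delta)w_0$, and put $s_0:=\kappa w_0$. By Lemma 5.1, (12) holds with

$$U=\kappa T\ge\tfrac12\big(T^{p-1}g(T)/2\big)^{1/p}\ge2^{d+2}\beta .$$

Lemma 5.3 with $L=1$ gives a system of order $d+1$ that requires $2^d$ segments. For every vector $w$,

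$$\|Aw\|_p^p=\big((1-\delta)^p+\kappa^p\big)|w_0|^p+\sum_{j=1}^{d-1}|w_j|^p\le\|w\|_p^p ,$$

so $M$ is $p$-monotone.

(IV) *The case of infimum $0$.* Let $Q$ be the least power of two with $Q\ge2^{2d+4}\beta$. Choose a power of two $T\ge1$ with $T^{p-1}g(T)\le Q^{-p}/2$, and put $\kappa:=QT$. Let $\delta$ be the power of two with $1/4<\delta\kappa^p\le1/2$. Then $g(T)\le2\delta T$.

Let $t_1,\dots,t_d$ be the thresholds of scale $S:=\kappa/4$. We use $2d+1$ coordinates, with the equations $z_0=0$ and

$$z_j^\pm=(1-\delta)w_j^\pm\pm\delta u_j,\qquad j=1,\dots,d,$$

where

$$s_0:=\kappa w_0,\qquad u_j:=2^{1-j}(s_{j-1}-t_j),\qquad s_j:=t_j+2^{j-2}(2-\delta)(w_j^++w_j^-).$$

We first check that $\|A\|_p\le1$. The linear parts of the $u_j$ are $\bar u_1=\kappa w_0$ and $\bar u_{j+1}=\frac{2-\delta}4(w_j^++w_j^-)$. They satisfy $2\delta|\bar u_1|^p\le|w_0|^p$ and $2|\bar u_{j+1}|^p\le|w_j^+|^p+|w_j^-|^p$. By convexity,

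$$\|Aw\|_p^p\le\sum_{j=1}^d\Big[(1-\delta)\big(|w_j^+|^p+|w_j^-|^p\big)+2\delta|\bar u_j|^p\Big]\le\|w\|_p^p .$$

Now consider an admissible curve. On $\mathcal N(\beta,\mu)$ we have $\mu/2\le w_0\le\beta\mu$, that is, $2S\mu\le s_0\le4S\beta\mu$. Thus $s_0\le S$ at the endpoint with $\mu\le\varepsilon$, and $s_0\ge2S$ at the other. Take the arc from the former endpoint to the first point with $s_0=2S$. On this arc $\mu\le1$.

Since $\chi(u)+\chi(-u)=2|u|/(2-\delta)$, Lemma 5.1(a) applied to the two coordinates with index $j$ gives

$$0\le s_j-t_j-|s_{j-1}-t_j|\le2^{j+1}\beta T\le2^{-d-3}\kappa=\eta_S .$$

By Lemma 5.2, the curve has at least $2^d$ segments.

Finally, under the additional hypothesis of (b), the number $T$ in (III) or (IV) can be chosen with $\log T=O(d+\log\beta)$. All entries of $A$ and $c$ are then dyadic rationals with $O(d+\log\beta)$ bits. The data $M$ and $q$ of Lemma 2.1(b) therefore have polynomial encoding length. □

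## 6 Final remarks

For path following, the question of Chen and Pan has a definite answer. No value of $p$ is best for all problems. On $p$-monotone P-matrix problems, the path of $\phi_p$ can be followed at a cost of order $n^{1/p}$ steps for each halving of $\mu$. Every other member of the family can require exponentially many steps in a wide neighborhood. On problems that are $r$-monotone for all $r$, a larger $p$ gives a strictly smaller exponent, so there the Fischer-Burmeister function is not optimal.

The lower bounds have the usual limitations of bounds of this type. They concern the path of the problem as given, and the hard instances are triangular and easy to solve directly. They do not cover methods that rescale the data. Nor do they cover methods that leave the neighborhoods (5), such as non-interior methods that only keep the residual below a multiple of $\mu$.

Two questions remain open. One is whether the exponent $1/p$ stays optimal when the smoothing parameters of the coordinates may be chosen adaptively. The other is which smoothness condition on a nonlinear mapping allows Theorem 4.1 to be extended to the nonlinear complementarity problem.

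## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
2. Chen, B., Harker, P.T.: A non-interior-point continuation method for linear complementarity problems. SIAM J. Matrix Anal. Appl. **14**, 1168–1190 (1993)
3. Chen, C., Mangasarian, O.L.: A class of smoothing functions for nonlinear and mixed complementarity problems. Comput. Optim. Appl. **5**, 97–138 (1996)
4. Chen, J.-S., Pan, S.: A family of NCP functions and a descent method for the nonlinear complementarity problem. Comput. Optim. Appl. **40**, 389–404 (2008)
5. Chen, J.-S., Pan, S., Lin, T.-C.: A smoothing Newton method based on the generalized Fischer-Burmeister function for MCPs. Nonlinear Anal. **72**, 3739–3758 (2010)
6. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, New York (1992)
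7. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)
8. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
9. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
10. Fischer, A.: A special Newton-type optimization method. Optimization **24**, 269–284 (1992)
11. Johnson, W.B., Jones, L.: Every $L_p$ operator is an $L_2$ operator. Proc. Am. Math. Soc. **72**, 309–312 (1978)
12. Kanzow, C.: Some noninterior continuation methods for linear complementarity problems. SIAM J. Matrix Anal. Appl. **17**, 851–868 (1996)
13. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
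14. Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26 (1989)
15. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
16. Schiela, A.: An interior point method in function space for the efficient solution of state constrained optimal control problems. Math. Program. **138**, 83–114 (2013)
17. Telgarsky, M.: Benefits of depth in neural networks. In: Proceedings of the 29th Conference on Learning Theory, pp. 1517–1539 (2016)
18. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
19. Tseng, P.: Growth behavior of a class of merit functions for the nonlinear complementarity problem. J. Optim. Theory Appl. **89**, 17–37 (1996)
20. Vladu, A.: Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619 (2025)
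21. Xu, S., Burke, J.V.: A polynomial time interior-point path-following algorithm for LCP based on Chen-Harker-Kanzow smoothing techniques. Math. Program. **86**, 91–103 (1999)
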